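\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sf}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\co}{\operatorname{co}}

\begin{document}
\title{Safe Sliding Mode Control with a Relative Degree Condition Only at the Origin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safe sliding mode control requires a sliding manifold that avoids an unsafe set and a controller that reaches it safely. The design of Gomez, Cruz-Ancona and Fridman assumes relative degree one everywhere, a connected manifold, and a transient function planned for each initial condition. We weaken the first hypothesis to a condition at the origin and remove the other two. We consider control-affine systems with matched uncertainties, unconstrained inputs and a full-rank input matrix. From any control Lyapunov function that is proper on an open safe set and meets the condition at the origin, we construct a piecewise smooth sliding manifold whose faces all have relative degree one. A memoryless unit control makes every solution from that set safe and convergent, with finitely many reaching phases whose total duration is below any prescribed bound. An example shows that several phases can be unavoidable. If the linearization is stabilizable, such a design exists for an initial condition exactly when some open-loop input steers the nominal system from it safely to the origin.
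\end{abstract}

\begin{IEEEkeywords}
Safe sliding mode control; Relative degree; Control Lyapunov-barrier functions; Reaching phase.
\end{IEEEkeywords}

\section{Introduction}

A safety critical controller must keep the state out of a forbidden region while it completes its task \cite{ames,romdlony}, and must do so in spite of modeling errors. Sliding Mode Control (SMC) suits this purpose, since the motion on a sliding manifold of relative degree one is unaffected by matched uncertainties \cite{utkin}. A classical design, however, controls neither where the manifold lies with respect to the forbidden region nor the path by which it is reached.

Gomez, Cruz-Ancona and Fridman \cite{gcf} introduced the Safe Sliding Manifold (SSM) to address this problem. Their sliding variable is $\sigma=\nabla W g$, where $W$ is an energy function of the nominal design and $g$ is the input matrix. Their main theorem asserts safety and asymptotic stability of the solution from one given initial condition. Besides the nominal design, it assumes that $\sigma$ has relative degree one on the whole state space, that the manifold is connected, and that a suitable transient function has been planned for that initial condition.

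Two questions remain: \emph{does an SSM exist when $\sigma$ loses its relative degree}, and \emph{can it be reached safely and quickly without a planned trajectory?} The first arises already for a planar linear system with one circular obstacle. There, every energy function covering points on both sides of the obstacle loses its relative degree (Example~\ref{ex:obstacle}). The second is identified as a main difficulty of the approach in \cite{gcf,gc}.

We answer both, allowing the manifold to be piecewise smooth. We assume that the input is unconstrained, that $g$ has full column rank, that $W$ is a Control Lyapunov Function (CLF) proper on an open safe set $\Omega$, and that $\sigma$ has relative degree one \emph{at the origin}. Theorem~\ref{th:main} then gives a fixed piecewise SSM and, for every $T>0$, a memoryless unit control under which every solution from $\Omega$ is safe and converges to the origin. Each solution is off the manifold during finitely many intervals, of total length less than $T$, and ends in a permanent sliding mode on $\{\sigma=0\}$. Only the gain depends on $T$ and on the uncertainty bounds.

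Three results complement this theorem. If $\sigma$ has relative degree one on its zero set and the input vector fields are involutive, a single reaching phase suffices (Corollary~\ref{cor:single}). In general, no choice of manifold or input bounds both the number and the total length of the phases uniformly in the initial condition (Example~\ref{ex:phases}). Finally, if $g$ has full rank on the safe set and the linearization is stabilizable, no energy function has to be supplied. The design is then possible from exactly those states that the nominal system can steer safely to the origin in open loop (Theorem~\ref{th:iff}).

The idea is to replace $W$ by a nearby nonsmooth function, whose smooth pieces have gradients in general position with respect to $g$. The sliding faces then appear where $m+1$ pieces meet, $m$ being the number of inputs. The perturbation follows the pattern of Thurston's jiggling lemma \cite{thurston}; see \cite{fokma} for a general version. Switching among $m+1$ control directions around a given manifold is the simplex method of SMC, which goes back to Bajda and Izosimov; see \cite{simplex}.

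Other safe SMC designs start from a sliding variable whose relative degree is known. Batmani and Davoodi \cite{batmani} add a safeguarding loop to a controller in regular form, and assume that safety and stability are compatible. Gomez and Cruz-Ancona \cite{gc} obtain a safe reaching phase without planning, for double integrators with position constraints. Particular classes of vehicles are treated in \cite{syntakas,sawarkar}. Sliding surfaces derived from Lyapunov functions appear in \cite{su,estrada} and, with safety constraints and delays, in \cite{ren}. Energy functions that are proper on a safe set are constructed in \cite{meng,wang}. Given such a function, robust safety and stability alone follow from Lyapunov redesign \cite[Sec.~14.2]{khalil}, which does not establish a sliding mode. Integral SMC \cite{utkinshi} has no reaching phase, but its manifold moves and is initialized from the initial state. Our contribution is the existence of the fixed manifold, together with the finiteness and the bound on the total length of the reaching phases.

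Section~\ref{sec:pre} states the setting. Section~\ref{sec:main} constructs the manifold and the controller. Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:con} discusses the limitations.\\

\noindent\textbf{Notation.} We write $[A]$ for the closure of a set and $\co A$ for its convex hull. Gradients are row vectors, and $\partial\sigma/\partial x$ is the matrix whose rows are the gradients of the components of $\sigma$. The Euclidean norm and its induced matrix norm are $\|\cdot\|$. The closed cube $\{y:\|y-x\|_\infty\le r\}$ is $Q(x,r)$. Level sets such as $\{W\le c\}$ are taken in the domain of the function.

\section{Preliminaries}\label{sec:pre}

As in \cite{gcf}, the plant is
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)\big((I+\Delta_g(t,x))u+\delta(t,x)\big),\qquad x(0)=x_0,
\end{equation}
with $x\in\R^n$, $u\in\R^m$, locally Lipschitz $f$ and $g$, and $f(0)=0$. The uncertainties $\Delta_g$ and $\delta$ are measurable in $t$ and continuous in $x$. They are \emph{admissible} if
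\begin{enumerate}
\item $\|\delta(t,x)\|\le\rho(t)$, where $\rho$ is known, measurable and locally bounded;
\item $\Delta_g$ is bounded, and $\lambda_{\min}\big(\tfrac12(\Delta_g+\Delta_g^T)\big)\ge\mu$ for a known $\mu>-1$.
\end{enumerate}
The \emph{nominal system} has $\Delta_g=0$ and $\delta=0$. Closed-loop solutions are maximal Filippov solutions. For a measurable, locally bounded right-hand side they exist, and they can be continued while they stay in a compact subset of the domain \cite[\S7]{filippov}. They need not be unique, and our statements concern all of them.

\begin{defi}[\cite{romdlony,gcf}]
Let $\mathcal D$ be the unsafe set and $\X:=\R^n\setminus[\mathcal D]$, with $0\in\X$. A solution is \emph{safe} if $x(t)\in\X$ for all $t\ge0$.
\end{defi}

\begin{assum}\label{as:main}
There are an open set $\Omega$, with $0\in\Omega\subseteq\X$, and a function $W\in C^1(\Omega)$ such that, with $\sigma:=\nabla Wg$:
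\begin{enumerate}
\item $W(0)=0$, $W>0$ elsewhere, and $\{W\le c\}$ is compact for every $c$;
\item if $x\ne0$ and $\sigma(x)=0$, then $\nabla W(x)f(x)<0$;
\item $g$ has rank $m$ on $\Omega$;
\item near the origin $W$ is $C^2$ and $g$ is $C^1$, and $g_0:=\frac{\partial\sigma}{\partial x}g$ is nonsingular at $x=0$.
\end{enumerate}
\end{assum}

Items 1 and 2 say that $W$ is a control Lyapunov-barrier function on $\Omega$, as in \cite{wang}. Items 3 and 4 are what we retain of the requirement in \cite{gcf} that $g_0$ be nonsingular on $\R^n$. Since $W$ has a minimum at the origin, $g_0(0)=g(0)^T\nabla^2W(0)g(0)$ is positive semidefinite. By item 4 it is positive definite.

\begin{defi}\label{def:ssm}
A set $\Sf\subseteq\Omega$ is a \emph{piecewise SSM} (of relative degree one) if it is the union of a family of \emph{faces} $\Sf_J$, locally finite and closed in $\Omega$, with the following property. For each face there is $\sigma_J\in C^1(\Omega;\R^m)$ such that $\sigma_J=0$ and $\frac{\partial\sigma_J}{\partial x}g$ is nonsingular on $\Sf_J$. The \emph{reaching phases} of a solution are the connected components of $\{t\ge0:x(t)\notin\Sf\}$.
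\end{defi}

If a solution of \eqref{eq:sys} stays in $\Sf_J$ during an interval, differentiating $\sigma_J(x(t))=0$ gives there
\begin{equation}\label{eq:sliding}
\dot x=f_J(x):=f(x)-g(x)\Big(\frac{\partial\sigma_J}{\partial x}g(x)\Big)^{-1}\frac{\partial\sigma_J}{\partial x}f(x).
\end{equation}
Thus the uncertainties are exactly compensated on every face.

\section{Safe Sliding Mode Control}\label{sec:main}

The term $\sigma u$ through which the input acts on $\dot W$ vanishes continuously at $\{\sigma=0\}$. This is why Lyapunov redesign alone gives no reaching time. We replace $W$ by a function whose corresponding term stays locally bounded away from zero up to the manifold.

The available margin is the following. Under Assumption~\ref{as:main}, the functions
\[
\beta:=\|\sigma\|+\max\{0,-\nabla Wf\},\qquad \omega:=\frac{\beta}{2(\|f\|+\|g\|)}
\]
are continuous on $\Omega$ and vanish exactly at the origin. For $x\neq0$ and any row vector $p$,
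\begin{equation}\label{eq:margin}
\|p-\nabla W(x)\|\le\omega(x)\ \text{ and }\ pg(x)=0\quad\Longrightarrow\quad pf(x)\le-\beta(x)/2 .
\end{equation}
Indeed, the premises give $\|\sigma\|\le\omega\|g\|<\beta$. Hence $\nabla Wf=-\beta+\|\sigma\|$, and $pf\le-\beta+\omega(\|g\|+\|f\|)=-\beta/2$. At such a point $f$ is outside the range of $g$, so the matrix $(g\ \ f)$ has rank $m+1$.

We first construct the manifold within this margin, and then design the controller.

\subsection{A piecewise safe sliding manifold}

A continuous function $V:\Omega\to\R$ is \emph{piecewise smooth} if it comes with an enumerated family of \emph{pieces} $(\ell_\alpha,C_\alpha)$. Here $\ell_\alpha\in C^1(\Omega)$, the sets $C_\alpha$ form a locally finite, relatively closed cover of $\Omega$, and $V=\ell_\alpha$ on $C_\alpha$. The pieces \emph{active} at $x$ are those in $\A(x):=\{\alpha:x\in C_\alpha\}$. This set is finite and nonempty, and
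\begin{equation}\label{eq:usc}
\A(y)\subseteq\A(x)\quad\text{for all $y$ near $x$}.
\end{equation}
For such $y$ we have $V(y)-V(x)=\ell_\alpha(y)-\ell_\alpha(x)$ whenever $\alpha\in\A(y)$, so $V$ is locally Lipschitz. Put
\[
p_\alpha:=\nabla\ell_\alpha,\qquad b_\alpha:=p_\alpha g,\qquad P(x):=\co\{p_\alpha(x):\alpha\in\A(x)\}.
\]
The counterpart of $\{\nabla Wg=0\}$ is
\begin{equation}\label{eq:S}
\Sf:=\{x\in\Omega:\ pg(x)=0\ \text{for some }p\in P(x)\}.
\end{equation}

\begin{defi}
A piecewise smooth $V$, with $V\ge W$ and $V(0)=0$, is a \emph{sharp energy function} if at every $x\in\Omega$:
\begin{enumerate}[S.1.]
\item no convex combination of $m$ or fewer of the rows $b_\alpha(x)$, $\alpha\in\A(x)$, is zero;
\item if $p\in P(x)$ and $pg(x)=0$, then $pf(x)\le-\beta(x)/2$;
\item if $x\in\Sf$, the rows $(p_\alpha g,\ p_\alpha f)(x)$ of any $m+2$ distinct active pieces are affinely independent.
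\end{enumerate}
\end{defi}

Property S.1 gives the relative degree and the reaching time, and S.2 gives stability. Property S.3 prevents reaching phases from accumulating.

\begin{lem}\label{lem:faces}
If $V$ is a sharp energy function, then \eqref{eq:S} is a piecewise SSM. Its faces, indexed by the sets $J$ of $m+1$ pieces, are
\[
\Sf_J:=\Big\{x\in\bigcap_{\alpha\in J}C_\alpha:\ 0\in\co\{b_\alpha(x):\alpha\in J\}\Big\}.
\]
\end{lem}

\begin{proof}
These sets are closed and locally finite in $\Omega$. By Carath\'eodory's theorem, a point in the convex hull of vectors of $\R^m$ is a convex combination of affinely independent ones among them. By S.1, a combination of active rows that equals zero uses at least $m+1$ of them. Hence $\Sf=\bigcup_J\Sf_J$, and the rows $b_\alpha$, $\alpha\in J$, are affinely independent on $\Sf_J$.

Fix $\alpha_0\in J$, and let $\sigma_J$ have the components $\ell_\alpha-\ell_{\alpha_0}$, $\alpha\in J\setminus\{\alpha_0\}$. On $\Sf_J$ this map vanishes, and $\frac{\partial\sigma_J}{\partial x}g$ has the linearly independent rows $b_\alpha-b_{\alpha_0}$.
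\end{proof}

Since $f$, $g$ and $\nabla W$ vary across each piece, a generic choice of slopes does not ensure S.1 and S.3. We need general position with a margin that does not depend on the size or on the number of pieces.

\begin{lem}\label{lem:jiggle}
Consider countably many variables in $[-1,1]$ and a family of vector-valued maps $\Pi$. Suppose that each map depends on at most $r$ variables and is affine in each of them separately, and that each variable occurs in at most $M\ge1$ maps. Then there is a value $z$ of the variables such that $\|\Pi(z)\|\ge(2M)^{-r}\sup\|\Pi\|$ for every map of the family.
\end{lem}

\begin{proof}
Take $M+1$ points of $[-1,1]$ with spacing $2/M$. If $\zeta\ne\zeta'$ are two of them, then
\[
\Pi(z_1,\cdot)=\frac{z_1-\zeta'}{\zeta-\zeta'}\,\Pi(\zeta,\cdot)+\frac{\zeta-z_1}{\zeta-\zeta'}\,\Pi(\zeta',\cdot),
\]
and both coefficients have modulus at most $M$. So at most one of the points satisfies $\sup\|\Pi(\zeta,\cdot)\|<(2M)^{-1}\sup\|\Pi\|$. At most $M$ maps involve $z_1$, and we fix $z_1$ at a point that none of them excludes. Repeat with $z_2,z_3,\dots$ and the partially evaluated maps. Each map loses a factor of at most $2M$, at most $r$ times.
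\end{proof}

From now on, $v_0,\dots,v_m\in\R^m$ are affinely independent unit vectors with sum zero. Then $\max_i sv_i\ge0$ for every row $s$. The only affine combination of the $v_i$ that vanishes has $m+1$ equal weights.

\begin{lem}\label{lem:exist}
Under Assumption~\ref{as:main} there exists a sharp energy function $V$. Moreover, there are $a,c>0$ such that, on $\{W<c/2\}$, $V$ is the maximum of the $m+1$ pieces $W+a\sigma v_i$, no other piece is active, and $\Sf$ coincides with $\{\sigma=0\}$.
\end{lem}

\begin{proof}
\emph{Step 1: the pieces near the origin.} Choose $c>0$ so that $\sigma$ is $C^1$ near $\{W\le c\}$ and $g_0+g_0^T$ is positive definite on that set. Let $s$ be a $C^1$ row-valued map, compactly supported in $\Omega$, that equals $\sigma$ near $\{W\le c\}$. Put $B_i:=W+asv_i$ for $i=0,\dots,m$, with $a>0$ so small that
\begin{equation}\label{eq:Bclose}
\|\nabla B_i-\nabla W\|\le\omega/2\quad\text{on }\{W\ge c/2\}.
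\end{equation}
Call $i$ \emph{maximal} at $x$ if $B_i(x)=\max_{i'}B_{i'}(x)$.

Let $W(x)\le c$. The rows $\nabla B_ig=\sigma+av_i^Tg_0$ are affinely independent, because $g_0$ is nonsingular. Suppose that an affine combination of those with maximal index is zero, and let $w$ be the same combination of the $v_i$. Then $\sigma+aw^Tg_0=0$ and $\sigma w=\max_i\sigma v_i\ge0$. Multiplying by $w$ gives
\begin{equation}\label{eq:core}
\sigma w+aw^Tg_0w=0,\qquad\text{so}\quad w=0\quad\text{and}\quad\sigma=0 .
\end{equation}
The combination therefore has $m+1$ equal weights.

It follows that any $m$ or fewer rows $\nabla B_ig$ with maximal index are linearly independent. Indeed, a vanishing linear combination either has coefficients with sum zero, and is then trivial, or can be rescaled to an affine one.

\emph{Step 2: bounds that do not depend on the mesh.} Let $e_1,\dots,e_{2n}$ be the coordinate row vectors and their negatives. At a point $x$ with $W(x)\ge c/2$, associate a row to each of two kinds of labels:
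\[
\text{fixed label $i$:}\quad \nabla B_i(x),\qquad\qquad
\text{free label $(i,l)$:}\quad \nabla B_i(x)-\eta\Big(e_l+\frac{z}{2n}\Big).
\]
Here $z\in[-1,1]^n$, and the amplitude $\eta$ is \emph{allowed at $x$} if $\omega(x)/12\le\eta\le\omega(x)/3$. For allowed amplitudes, \eqref{eq:Bclose} shows that all these rows are within $\omega(x)$ of $\nabla W(x)$.

A \emph{pattern} $\tau$ is a list of $r$ labels, with $r\le m$ or $r=m+2$, in which the fixed labels are distinct and at least one label is free. There are finitely many patterns. Give each free entry its own $\eta$ and $z$, and let $p_1,\dots,p_r$ be the resulting rows. Define $\Pi_\tau(x,\eta,z)$ as follows:
\begin{itemize}
\item for $r\le m$, it is the vector of $r\times r$ minors of the matrix with rows $p_1g,\dots,p_rg$;
\item for $r=m+2$, it is the determinant with rows $(p_1g,p_1f,1),\dots,(p_rg,p_rf,1)$.
\end{itemize}
This map is continuous, and affine in each scalar entry of $z$. Let $E_\tau$ be the set of points $x\in\{W\ge c/2\}$ such that
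\begin{enumerate}[(i)]
\item for every fixed label $i$ of $\tau$, $W(x)\le c$ and $i$ is maximal at $x$;
\item if $r=m+2$, some $p$ satisfies the premises of \eqref{eq:margin} at $x$.
\end{enumerate}
The set $E_\tau$ is closed in $\Omega$.

We claim that $\Pi_\tau(x,\eta,\cdot)$ is not identically zero when $x\in E_\tau$ and the amplitudes are allowed. Let $r\le m$. The fixed rows $pg$ are linearly independent by Step 1. Since $g$ has rank $m$, each free row $pg$ ranges over a subset of $\R^m$ with nonempty interior. We can thus choose the free rows successively outside the span of those already chosen.

Let $r=m+2$. The fixed rows $(pg,pf)$ are affinely independent by Step 1, and $(g\ \ f)$ has rank $m+1$ by (ii). The same successive choice works with affine hulls in $\R^{m+1}$. This proves the claim.

Define the constants
\[
L:=(m+1)(1+2n\cdot36^n),\qquad M:=2^L,\qquad\vartheta:=(2M)^{-n(m+2)},
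\]
and the compact sets $K_N:=\{c/2\le W\le N\}$, for integers $N>c$. By the claim and compactness, there is $\gamma_N>0$ such that
\begin{equation}\label{eq:gamma}
\sup_z\|\Pi_\tau(x,\eta,z)\|\ge\gamma_N
\end{equation}
for all $\tau$, all $x\in E_\tau\cap K_N$, and all amplitudes allowed at $x$. By uniform continuity, there is $d_N>0$ such that
\begin{equation}\label{eq:osc}
\|\Pi_\tau(x,\eta,z)-\Pi_\tau(x',\eta,z)\|\le\vartheta\gamma_N/2
\end{equation}
for all $\tau$ and $z$, all $x,x'\in K_N$ with $\|x-x'\|_\infty\le d_N$, and all amplitudes in $[0,\max_{K_N}\omega]$.

\emph{Step 3: a Whitney-type cover.} The set $K:=\{W\ge c\}$ is nonempty, since $\Omega$ is not compact. For $y\in K$ put $N:=\lceil W(y)\rceil+1$. Choose $h_0(y)>0$, depending only on $N$, such that $4h_0(y)\le d_N$, the cube $Q(y,2h_0(y))$ lies in $K_N$, and the amplitude $\omega(y)/6$ is allowed at all its points. This is possible because $\{c\le W\le N-1\}$ is a compact subset of the interior of $K_N$. The function
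\[
h(x):=\inf_{y\in K}\big(h_0(y)+\|x-y\|_\infty/10\big)
\]
is $\frac1{10}$-Lipschitz for $\|\cdot\|_\infty$, and $h\le h_0$ on $K$. It is positive on $\Omega$, because $h_0$ takes finitely many values near each point of $\Omega$.

Take a maximal family of points $x_j\in K$ for which the cubes $Q(x_j,h_j/4)$, with $h_j:=h(x_j)$, are disjoint. The family is countable. Put $Q_j:=Q(x_j,2h_j)$.

By maximality, each $x\in K$ satisfies $\|x-x_j\|_\infty\le(h(x)+h_j)/4$ for some $j$. The Lipschitz bound then gives
\begin{equation}\label{eq:cover}
\|x-x_j\|_\infty\le\tfrac{20}{39}h_j<\tfrac23h_j .
\end{equation}
Next, let $x\in\Omega$ and suppose that $Q_j$ meets $Q(x,2h(x))$. Then $|h_j-h(x)|\le(h_j+h(x))/5$, so $\frac23h(x)\le h_j\le\frac32h(x)$. The cube $Q(x_j,h_j/4)$ therefore has radius at least $h(x)/6$ and lies in $Q(x,6h(x))$. Comparing volumes, at most $36^n$ cubes $Q_j$ meet $Q(x,2h(x))$. In particular, the family $\{Q_j\}$ is locally finite in $\Omega$, and each member meets at most $36^n$ members.

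\emph{Step 4: the function.} For parameters $z_{ijl}\in[-1,1]^n$, to be chosen below, put
\[
\psi_{ijl}(x):=\frac{\omega(x_j)}6\Big(h_j-\Big(e_l+\frac{z_{ijl}}{2n}\Big)(x-x_j)\Big),\qquad \pi_{ij}:=\min_l\psi_{ijl}.
\]
For every $y\in\R^n$, the number $\max_l(e_l+z_{ijl}/(2n))y$ lies between $\frac12\|y\|_\infty$ and $\frac32\|y\|_\infty$. Hence $\pi_{ij}<0$ outside $Q_j$, and $\pi_{ij}(x)>0$ when \eqref{eq:cover} holds. Define
\begin{equation}\label{eq:V}
V:=\max\Big\{\max_iB_i,\ \max_{i,j}\,(B_i+\pi_{ij})\Big\}.
\end{equation}
Locally only finitely many terms matter, so $V$ is continuous. It is piecewise smooth, with the \emph{fixed pieces} $(B_i,\{B_i=V\})$ and the \emph{free pieces} $(B_i+\psi_{ijl},\,Q_j\cap\{B_i+\psi_{ijl}=V\})$. We have $V\ge\max_iB_i\ge W$. No $Q_j$ meets $\{W<c/2\}$, so $V=\max_iB_i$ there and $V(0)=0$.

If the fixed piece $i$ is active at $x$, then $i$ is maximal and $\pi_{ij}(x)\le0$ for all $j$. By \eqref{eq:cover}, $W(x)<c$.

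On $\{W\ge c/2\}$, every $p\in P(x)$ is within $\omega(x)$ of $\nabla W(x)$, so S.2 follows from \eqref{eq:margin}. On $\{W<c/2\}$, \eqref{eq:core} shows that $p\in P(x)$ and $pg=0$ force $\sigma=0$ and $p=\nabla W$. Then $pf=-\beta$, which gives S.2 there as well. Conversely, if $\sigma(x)=0$ in this set, all fixed pieces are active and $x\in\Sf$. This proves the second assertion of the lemma.

\emph{Step 5: choice of the parameters.} Let $\Lambda$ be a set of at most $m$, or exactly $m+2$, pieces that contains a free one. It determines a pattern $\tau$ and amplitudes $\eta$. Call $\Lambda$ a \emph{test} if the cubes of its free pieces have a common point in $E_\tau$. For each test choose such a point $x_\Lambda$. The amplitudes are allowed at $x_\Lambda$, and none of these choices depends on the $z_{ijl}$.

A test containing the piece $(i,j,l)$ consists of fixed pieces and of free pieces whose cubes meet $Q_j$. There are at most $L$ such pieces, so each scalar parameter occurs in at most $M$ tests. Choose the parameters by applying Lemma~\ref{lem:jiggle} to the maps $\Pi_\tau(x_\Lambda,\eta,\cdot)$, each of which has at most $n(m+2)$ variables.

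Now let $\Lambda\subseteq\A(x)$ contain a free piece, with either $|\Lambda|\le m$, or $|\Lambda|=m+2$ and $x\in\Sf$. By Step 4, $x\in E_\tau$, so $\Lambda$ is a test. The points $x$ and $x_\Lambda$ lie in a common cube $Q_j$, which for some $N$ is contained in $K_N$ and has side at most $d_N$. Lemma~\ref{lem:jiggle}, \eqref{eq:gamma} and \eqref{eq:osc} give
\[
\|\Pi_\tau(x,\eta,z)\|\ge\vartheta\gamma_N/2>0 .
\]
This proves S.1 for sets containing a free piece, and Step 1 proves it for sets of fixed pieces. It also proves S.3, since any $m+2$ pieces include a free one.
\end{proof}

\begin{rem}
Outside the support of $s$, all pieces equal $W$ plus an affine function. The sliding variables $\sigma_J$ are therefore affine outside a neighborhood of the origin, which can be taken as small as desired.
\end{rem}

\subsection{Robust stabilization and safety}

Let $V$ be any sharp energy function. By S.1 the active rows $b_\alpha$ are nonzero. Let $\nu(x):=b_\alpha^T(x)/\|b_\alpha(x)\|$, where $\alpha$ is the first index in $\A(x)$. The controller is
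\begin{equation}\label{eq:control}
u=-k(t,x)\,\nu(x),\qquad k(t,x):=\frac{\kappa(x)}{1+\mu}\Big(1+\rho(t)+\frac1T\Big).
\end{equation}

To specify $\kappa$, let $b_{\min}(x):=\min_{\alpha\in\A(x)}\|b_\alpha(x)\|$. Let $d(x)$ be the least norm of a convex combination of at most $m$ active unit rows $b_\alpha/\|b_\alpha\|$. Both are positive by S.1, and locally bounded away from zero by \eqref{eq:usc}. A locally bounded function has a continuous majorant. We can therefore choose continuous functions $F$ and $\kappa$ on $\Omega$ with
\begin{equation}\label{eq:kappa}
F(x)\ge\max_{\alpha\in\A(x)}|p_\alpha(x)f(x)|,\qquad \kappa\,d^2\ge\max\Big\{1,\frac{2F+(1+V)^2}{b_{\min}}\Big\}.
\end{equation}

\begin{lem}\label{lem:decrease}
For admissible uncertainties, every solution of \eqref{eq:sys}, \eqref{eq:control} in $\Omega$ satisfies, for almost every $t$,
\begin{equation}\label{eq:decrease}
\frac{d}{dt}V(x(t))\le\begin{cases}-\beta(x)/2,& x(t)\in\Sf,\\[1mm] -F(x)-(1+V(x))^2/T,& x(t)\notin\Sf.\end{cases}
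\end{equation}
\end{lem}

\begin{proof}
We begin with a chain rule of the type used in \cite{shevitz}. Both $x(\cdot)$ and $V(x(\cdot))$ are locally absolutely continuous. On $\{t:x(t)\in C_\alpha\}$ the latter equals $\ell_\alpha(x(\cdot))$, so their derivatives agree at the nonisolated points of this set at which both exist. There are countably many pieces and isolated points. Thus, for almost every $t$,
\[
\dot V=p\dot x\quad\text{for all }p\in P(x(t)).
\]
If $x(t)\in\Sf$, choose $p$ with $pg=0$ and apply S.2.

Now let $x(t)\notin\Sf$. By \eqref{eq:usc} and the continuity of the data in $x$, a Filippov solution satisfies, almost everywhere,
\[
\dot x=f+g\big(-k(I+\Delta_g)\bar b^T+\delta\big),\qquad \bar b=\sum_{\alpha\in\A(x)}\lambda_\alpha\frac{b_\alpha}{\|b_\alpha\|},
\]
for some convex weights $\lambda_\alpha$. The convex hull of the active unit rows does not contain zero. Its point of least norm lies in a supporting hyperplane, and hence is a convex combination of at most $m$ of those rows. Therefore $d\le\|\bar b\|\le1$.

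Put $\theta:=\sum\lambda_\alpha/\|b_\alpha\|\le1/b_{\min}$ and $p:=\theta^{-1}\sum\lambda_\alpha p_\alpha/\|b_\alpha\|$. Then $p\in P(x)$ and $pg=\bar b/\theta$. Using \eqref{eq:kappa},
\begin{align*}
\dot V&\le F-\theta^{-1}\big(k(1+\mu)d^2-\rho\big)\le F-b_{\min}\,\kappa d^2\Big(1+\frac1T\Big)\\
&\le F-\big(2F+(1+V)^2\big)\Big(1+\frac1T\Big)\le-F-\frac{(1+V)^2}{T}.\qedhere
\end{align*}
\end{proof}

Inequality \eqref{eq:decrease} bounds the measure of the time spent off $\Sf$. The next lemma shows that the remaining time consists of actual sliding intervals.

\begin{lem}\label{lem:phases}
Let $x(\cdot)$ be a solution as in Lemma~\ref{lem:decrease}, and let $t_*$ be a time in its domain.
\begin{enumerate}[(i)]
\item For some $\epsilon>0$, the solution either avoids $\Sf$ throughout $(t_*,t_*+\epsilon)$ or stays in one face throughout it. The same holds for $(t_*-\epsilon,t_*)$ if $t_*>0$.
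\item If $x(t_*)\in\Sf$, and $V\ge\ell_\alpha$ near $x(t_*)$ for all $\alpha\in\A(x(t_*))$, then the second alternative holds on $(t_*,t_*+\epsilon)$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $x_*:=x(t_*)$. As $\Sf$ is closed in $\Omega$, we may assume $x_*\in\Sf$. Near $x_*$ only the finitely many faces containing $x_*$ occur, and $J,J'$ range over these. All times below lie in a small interval around $t_*$, which we shrink finitely many times. On it $\dot x=f+g\tilde u$ with $\tilde u$ bounded, so $x(\cdot)$ and $V(x(\cdot))$ are Lipschitz.

Let $\bar\ell_J$ be the convex combination of the $\ell_\alpha$, $\alpha\in J$, with constant weights such that $\nabla\bar\ell_J(x_*)g(x_*)=0$. Put
\[
r_J:=\nabla\bar\ell_J(x_*)f(x_*),\qquad y_J(t):=V(x(t))-\bar\ell_J(x(t)),\qquad Z_J:=\{t:x(t)\in\Sf_J\}.
\]
Outside a null set, $\frac d{dt}\bar\ell_J(x(t))\to r_J$ as $t\to t_*$. Moreover, $|r_J|\le F(x_*)$ and $F$ is continuous. By \eqref{eq:decrease},
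\begin{equation}\label{eq:y}
y_J=0\ \text{ on }Z_J,\qquad \dot y_J\le-\frac1{2T}\ \text{ for almost every $t$ with }x(t)\notin\Sf .
\end{equation}

\emph{Distinct faces are followed in distinct directions.} We have
\[
x(t)-x_*=(t-t_*)f(x_*)+g(x_*)\int_{t_*}^t\tilde u+o(|t-t_*|).
\]
For $t\in Z_J$, the equation $\sigma_J(x(t))=0$ determines the integral up to $o(|t-t_*|)$. With $\xi_J:=(f_J(x_*),r_J)$, it follows that
\begin{equation}\label{eq:direction}
H(t):=\big(x(t)-x_*,\,V(x(t))-V(x_*)\big)=(t-t_*)\xi_J+o(|t-t_*|),\qquad t\in Z_J .
\end{equation}
At $x_*$, the numbers $p_\alpha f_J$, $\alpha\in J$, are equal because $\frac{\partial\sigma_J}{\partial x}f_J=0$. Their common value is $\nabla\bar\ell_Jf_J=r_J$. Suppose that $\xi_J=\xi_{J'}$ with $J\ne J'$, and write $f_J(x_*)=f(x_*)+g(x_*)w$. Then the rows $(p_\alpha g,p_\alpha f)$, $\alpha\in J\cup J'$, all lie in the affine hyperplane $\{(b,r):bw+r=r_J\}$ of $\R^{m+1}$. There are at least $m+2$ of them, contrary to S.3. So the $\xi_J$ are distinct.

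For $t\in Z_J$ and $t'\in Z_{J'}$, \eqref{eq:direction} gives
\[
(t'-t_*)(\xi_{J'}-\xi_J)=H(t')-H(t)-(t'-t)\xi_J+o(|t'-t|+|t'-t_*|).
\]
Since $H$ is Lipschitz, there is $c_1>0$ such that
\begin{equation}\label{eq:sep}
|t'-t|\ge c_1|t'-t_*|\qquad\text{for }t\in Z_J,\ t'\in Z_{J'},\ J\ne J'.
\end{equation}

\emph{The face changes finitely often.} By \eqref{eq:sep}, the closed sets $Z_J$ are pairwise disjoint away from $t_*$. On a compact interval not containing $t_*$, the visited face therefore changes finitely often. Each change occurs across an interval $(t,t')$ on which the solution avoids $\Sf$, with $t\in Z_J$, $t'\in Z_{J'}$ and $J\neq J'$. Since $y_J(t')=\bar\ell_{J'}(x(t'))-\bar\ell_J(x(t'))$, relations \eqref{eq:y} and \eqref{eq:sep} give
\[
(r_{J'}-r_J)(t'-t_*)+o(|t'-t_*|)=y_J(t')\le-\frac{c_1}{2T}|t'-t_*| .
\]
Hence $r_{J'}<r_J$ at each change to the right of $t_*$, and $r_{J'}>r_J$ at each change to the left. There are finitely many faces, so there are finitely many changes on each side.

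Consequently, at most one face $\Sf_J$ is visited on a small enough open interval to either side of $t_*$. By \eqref{eq:y}, the solution cannot leave that face and return to it there. The visiting times thus form an interval, possibly empty, and shrinking once more proves (i).

Under the hypothesis of (ii), $y_J\ge0$ near $t_*$ and $y_J(t_*)=0$. By \eqref{eq:y}, the solution cannot avoid $\Sf$ throughout $(t_*,t_*+\epsilon)$.
\end{proof}

The main result now follows from the preceding lemmas.

\begin{theo}\label{th:main}
Let Assumption~\ref{as:main} hold. There exist a piecewise SSM $\Sf\subseteq\Omega$, a continuous function $\kappa>0$ and a Borel field of unit vectors $\nu$ on $\Omega$, depending only on $f$, $g$ and $W$, with the following properties. For every $T>0$, all admissible uncertainties, and every solution of \eqref{eq:sys}, \eqref{eq:control} with $x_0\in\Omega$:
\begin{enumerate}[(a)]
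\item The solution exists for all $t\ge0$ and stays in $\Omega$, so it is safe. The origin is asymptotically stable and attracts $\Omega$, uniformly over the uncertainties and over compact sets of initial conditions.
\item The total time spent outside $\Sf$ is less than $T$.
\item There are finitely many times $0=t_0<\dots<t_N<t_{N+1}=\infty$ such that, on each $(t_i,t_{i+1})$, the solution either avoids $\Sf$ or slides on one face according to \eqref{eq:sliding}. On the last interval it slides, with $\sigma(x(t))=0$.
\end{enumerate}
\end{theo}

\begin{proof}
Take $V$ from Lemma~\ref{lem:exist}, $\Sf$ from Lemma~\ref{lem:faces}, and $\kappa$ from \eqref{eq:kappa}. Since $V\ge W$, the function $V$ is positive definite, and its sublevel sets are compact subsets of $\Omega$. Lemma~\ref{lem:decrease} gives $\dot V\le-\min\{\beta/2,1/T\}$. This bound is continuous, negative definite and independent of the uncertainties, which proves (a).

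By \eqref{eq:decrease}, the quantity $V/(1+V)\in[0,1)$ is nonincreasing, and it decreases at a rate of at least $1/T$ outside $\Sf$. This proves (b).

By (a), the solution stays in $\{W<c/2\}$ from some time on, with $c$ as in Lemma~\ref{lem:exist}. By (b), it lies in $\Sf$ at some later time $t_f$. In $\{W<c/2\}$, Lemma~\ref{lem:phases}(ii) applies at every point of $\Sf$. As $\Sf$ is closed in $\Omega$, the solution stays in $\Sf$ for all $t\ge t_f$. There $\Sf$ has a single face and coincides with $\{\sigma=0\}$. Lemma~\ref{lem:phases}(i) and the compactness of $[0,t_f]$ give the finite partition in (c).
\end{proof}

When more is known about $g_0$, the manifold of \cite{gcf} itself can be used, still without a transient function.

\begin{cor}\label{cor:single}
Let Assumption~\ref{as:main} hold with $W\in C^2(\Omega)$ and $g\in C^1(\Omega)$, and let $g_0$ be nonsingular on $\{\sigma=0\}$. Then $\{\sigma=0\}$ is connected. Suppose in addition that the columns of $g$ span an involutive distribution (as they do if $m=1$ or $g$ is constant), or that $g_0+g_0^T$ is positive definite on $\{\sigma=0\}$. Then Theorem~\ref{th:main} holds with $\Sf=\{\sigma=0\}$, no solution leaves $\Sf$, and $\sigma(x(t))=0$ for all $t\ge T$.
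\end{cor}

\begin{proof}
The set $Z:=\{\sigma=0\}$ is a $C^1$ manifold, closed in $\Omega$, so $W$ attains a minimum on each of its components. The field \eqref{eq:sliding} built from $\sigma$ is tangent to $Z$, and the derivative of $W$ along it is $\nabla Wf$. This is negative except at the origin. Every component therefore contains the origin, and $Z$ is connected.

The entries of $g_0-g_0^T$ are the derivatives of $W$ along Lie brackets of columns of $g$. In the involutive case they vanish on $Z$. Then $g_0$ is symmetric and nonsingular on the connected set $Z$, and positive definite at the origin. So in both cases $g_0+g_0^T$ is positive definite on $Z$.

The set $Z'$ where $g_0+g_0^T$ is not positive definite is closed in $\Omega$ and disjoint from $Z$. Since the sublevel sets of $W$ are compact, there is a $C^1$ function $\Phi$ with $\Phi(0)=0$, $\Phi'\ge1$, and $\Phi'(W)\|\sigma\|>\|g_0\|$ on $Z'$. Let $V$ be the maximum of the pieces $\Phi(W)+\sigma v_i$, each active where it attains the maximum.

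A vanishing convex combination of active rows $b_i$ reads $\Phi'(W)\sigma+w^Tg_0=0$, with $\|w\|\le1$ and $\sigma w\ge0$. This is impossible on $Z'$. Elsewhere it forces $w=0$ and $\sigma=0$, as in \eqref{eq:core}. The weights are then equal and $p=\Phi'(W)\nabla W$. This gives S.1, S.2 and $\Sf=Z$, while S.3 is vacuous. The proof of Theorem~\ref{th:main} applies to this $V$, and Lemma~\ref{lem:phases}(ii) now holds on all of $\Sf$. The last assertion follows from (b).
\end{proof}

We finally determine which initial conditions can be covered. Only a local energy function is needed. For instance, let $f$ and $g$ be $C^1$ near the origin, with $g(0)$ of rank $m$ and a stabilizable linearization. Take a quadratic Lyapunov function $V_0$ for the linearization under a stabilizing linear feedback. Then $W_0:=V_0/(c-V_0)$ satisfies Assumption~\ref{as:main} on $\Omega_0:=\{V_0<c\}$ for small $c>0$.

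\begin{theo}\label{th:iff}
Let $g$ have rank $m$ on $\X$, and let Assumption~\ref{as:main} hold for some pair $(\Omega_0,W_0)$, however small $\Omega_0$ is. For $x_0\in\X$ the following are equivalent:
\begin{enumerate}[(i)]
\item Some locally integrable input makes the nominal solution from $x_0$ safe and convergent to the origin.
\item Assumption~\ref{as:main} holds for a pair $(\Omega,W)$ with $x_0\in\Omega$ and $W=W_0$ near the origin.
\item On some open set $\Omega\subseteq\X$ containing $0$ and $x_0$, there are $\Sf$, $\kappa$ and $\nu$ with properties (a)--(c) of Theorem~\ref{th:main}, where $\sigma=\nabla W_0g$ in (c).
\end{enumerate}
\end{theo}

\begin{proof}
For (ii)$\Rightarrow$(iii), apply Theorem~\ref{th:main} and add a partition point after which the solution stays where $W=W_0$. For (iii)$\Rightarrow$(i), take a closed-loop solution with $\Delta_g=0$ and $\delta=0$, and use the input $(g^Tg)^{-1}g^T(\dot x-f)$.

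Assume (i). The solution enters $\Omega_0$ in finite time. Approximating the input in $L^1$ approximates the solution uniformly up to that time, so some piecewise constant input also steers $x_0$ into $\Omega_0$ within $\X$. We work backwards through its constant pieces, as is done for patchy feedbacks in \cite{ancona}. It suffices to prove the following claim. \emph{Let $(\Omega,W)$ satisfy Assumption~\ref{as:main}, and let $\gamma:[0,t_1]\to\X$ be a nominal solution for a constant input $\bar u$, with $\gamma(0)\notin\Omega$ and $\gamma(t_1)\in\Omega$. Then the assumption holds for a pair $(\Omega',W')$ with $\gamma(0)\in\Omega'$ and $W'=W$ near the origin.}

By Sard's theorem in one variable, the $C^1$ function $W\circ\gamma$ has a regular value $c>W(\gamma(t_1))$. Put $\Sigma:=\{W=c\}$, and let $t_2$ be the first time at which $\gamma$ meets the compact set $\{W\le c\}$. The arc $\Gamma:=\gamma([0,t_2])$ meets $\Sigma$ only at $\gamma(t_2)$, where $\nabla W(f+g\bar u)<0$.

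The set $\Sigma':=\{x\in\Sigma:\nabla W(f+g\bar u)\ge0\}$ is therefore compact and disjoint from $\Gamma$. By item 2 of the assumption, it is covered by balls in $\Omega\setminus\Gamma$, on each of which some constant input makes $\dot W$ negative. Use $\bar u$ on $\R^n\setminus\Sigma'$. A partition of unity gives a smooth $u:\R^n\to\R^m$ with $u=\bar u$ on $\Gamma$ and $\nabla W(f+gu)<0$ on $\Sigma$. The field
\[
Y:=\min\{1,\operatorname{dist}(x,\R^n\setminus\X)\}\,\frac{f+gu}{1+\|f+gu\|}
\]
is bounded and locally Lipschitz. Its flow $\varphi_t$ is complete and preserves $\X$. Each orbit meets $\Sigma$ at most once, and stays in $\{W<c\}$ afterwards.

On $O:=\bigcup_{t\in\R}\varphi_t(\Sigma)$ define the hitting time $\Theta$ by $\varphi_{\Theta(x)}(x)\in\Sigma$. Near a crossing of $\Sigma$, the function $W(\varphi_t(x))$ is Lipschitz in $x$, and its $t$-derivative is below a negative constant. Hence $O$ is open, $\Theta$ is locally Lipschitz, and $\nabla\Theta\,Y=-1$ almost everywhere. The open set $\Omega':=\{W<c\}\cup O$ lies in $\X$ and contains $\gamma(0)$. For $x\in O$, we have $\Theta(x)<0$ exactly when $x\in\{W<c\}$.

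Choose $c_0\in(0,c)$ with $\nabla WY<0$ on $\{c_0\le W\le c\}$, and then $r>0$ with $\varphi_{[0,r]}(\Sigma)\subseteq\{c_0<W\le c\}$. We use the following case of \cite[Theorem B.1]{lsw}: if $\Theta$ and $Y$ are locally Lipschitz and $\nabla\Theta\,Y\le-1$ almost everywhere on an open set, then $\Theta$ can be approximated uniformly there by smooth functions $\tilde\Theta$ with $\nabla\tilde\Theta\,Y\le-1/2$. Take $|\tilde\Theta-\Theta|<r/4$ on $O$.

Let $\chi$ be $C^1$, equal to the identity on $[0,c_0]$, with $\chi'>0$ on $[0,c)$, and constant on $[c,\infty)$. On $\Omega'$ define $W':=W_1+W_2$, where
\[
W_1:=\begin{cases}\chi(W)&\text{on }\{W\le c\},\\ \chi(c)&\text{elsewhere,}\end{cases}\qquad
W_2:=\begin{cases}\big(\max\{0,\tilde\Theta+r/2\}\big)^2&\text{on }O,\\0&\text{elsewhere.}\end{cases}
\]
The function $W_2$ vanishes outside $\{\Theta\ge-r\}=(\Omega'\setminus\{W<c\})\cup\varphi_{[0,r]}(\Sigma)$. This set is closed in $\Omega'$ and contained in $O$, so $W'$ is $C^1$. Moreover, $W'$ is positive definite and equals $W$ on $\{W<c_0\}$.

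At every other point $\nabla W'Y<0$. Indeed, both terms are nonpositive there, the first is negative on $\{c_0\le W<c\}$, and the second is negative on $\{\Theta\ge0\}$. Since $Y$ is a positive multiple of $f+gu$ on $\X$, item 2 holds for $W'$. Finally, each sublevel set of $W'$ is a closed subset of $\{W\le c\}\cup\varphi_{[-R,0]}(\Sigma)$ for some $R$, and hence is compact. This proves the claim.
\end{proof}

\begin{rem}
In \cite{gcf}, $g$ has full rank, and the nominal solution from $x_0$ is safe and convergent, so (i) holds. Suppose that the energy function used there is, up to a constant, a strict local Lyapunov function of the nominal closed loop, and that $g$ is $C^1$ near the origin. Rescaling it as we did $V_0$ provides $(\Omega_0,W_0)$ and leaves the zero set of $\sigma$ unchanged near the origin. Theorem~\ref{th:iff} then gives safety, stability and finite-time arrival at that manifold, with the controller \eqref{eq:control}.

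We have not used \cite[Lemma 1]{gcf}. Its proof infers safety during reaching from the value of $\sigma(x(t))$, but for $m<n$ a safe and an unsafe state can share that value. Here safety follows from the decrease of $V$ in all phases.
\end{rem}

\section{Examples}\label{sec:ex}

The first example shows that an obstacle can force $\nabla Wg$ to lose its relative degree. The second shows that the several reaching phases allowed in Theorem~\ref{th:main} cannot be avoided.

\begin{example}\label{ex:obstacle}
Let $f(x)=(-x_1,0)^T$ and $g=(0,1)^T$, and let $\mathcal D$ be the open disc with center $(2,0)$ and radius $1/2$. Put
\[
h(x):=1-x_1+x_2^2,\qquad\Omega:=\{h>0\},\qquad W(x):=\|x\|^2\big(1+1/h(x)\big).
\]
Then $\Omega\cap[\mathcal D]=\emptyset$, the sublevel sets of $W$ are compact, and
\[
\sigma=2x_2\Big(1+\frac1h-\frac{\|x\|^2}{h^2}\Big),\qquad
\nabla Wf=-2x_1^2\Big(1+\frac1h\Big)-\frac{x_1\|x\|^2}{h^2}.
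\]
If $x_1>0$, then $\nabla Wf<0$. If $x_1\le0$, then $h\ge\max\{1,\|x\|\}$, so $\sigma=0$ forces $x_2=0$ and $\nabla Wf\le-x_1^2$. Also $g_0(0)=4$. Thus Assumption~\ref{as:main} holds, and Theorem~\ref{th:main} gives one controller for all of $\Omega$. This set contains the points $(2,\pm2)$ on both sides of the obstacle.

Now let $(\Omega,W)$ be \emph{any} pair that satisfies Assumption~\ref{as:main}, with $W\in C^2$ and $(2,\pm2)\in\Omega$. We claim that $g_0$ vanishes somewhere on $\{\sigma=0\}$. Otherwise, by Corollary~\ref{cor:single}, this set is a connected curve on which $x_1$ is everywhere a local coordinate. Then $x_1$ is injective on it. But $W$ attains a minimum on each of the two components of $\Omega\cap\{x_1=2\}$ containing $(2,2)$ and $(2,-2)$. These minima are two zeros of $\sigma$ with $x_1=2$, a contradiction.
\end{example}

\begin{example}\label{ex:phases}
Let $\mathcal D=\emptyset$, $q(y):=y(2+\sin y)$, and
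\[
\dot x_1=f_1(x):=-x_1\big(1-(x_1-q(x_2))^2\big),\qquad\dot x_2=u .
\]
The function $W:=x_1^2-x_1x_2+\int_0^{x_2}q$ is at least $x_1^2-x_1x_2+x_2^2/2$. We have $\sigma=q(x_2)-x_1$ and $g_0(0)=2$. On $\{\sigma=0\}$, $|x_2|\le|x_1|$ and $\nabla Wf=-x_1(2x_1-x_2)\le-x_1^2$. So Assumption~\ref{as:main} holds on $\R^2$.

Let $\Sf$ be \emph{any} piecewise SSM in $\R^2$. Consider a solution, for any locally integrable input, that starts with $x_1(0)>1$ and converges to the origin. If it has $N$ reaching phases, of total length at most $T$, then
\begin{equation}\label{eq:lower}
\ln x_1(0)\le T+4(N+1).
\end{equation}
For fixed $T$, the number of phases is therefore unbounded over the initial conditions, whatever the controller.

To prove \eqref{eq:lower}, stop at the first time at which $x_1=1$. Since $\frac d{dt}\ln x_1\ge-1$, the reaching phases reduce $\ln x_1$ by at most $T$. The remaining times form at most $N+1$ compact intervals on which $x(t)\in\Sf$. Let $[t',t'']$ be one of them.

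The solution visits finitely many faces during $[t',t'']$. At almost every time at which it is in $\Sf_J$, we have $\nabla\sigma_J\dot x=0$ and $\partial\sigma_J/\partial x_2\ne0$. By compactness, $|\dot x_2|\le C|\dot x_1|$ almost everywhere, and so $|\frac d{dt}f_1(x(t))|\le C'|f_1(x(t))|$, for some constants $C$ and $C'$. By Gronwall's inequality, $f_1(x(t))$ is either identically zero or never zero on $[t',t'']$. Only the case $f_1<0$ reduces $x_1$.

In that case $|x_1-q(x_2)|<1$ throughout. Since $x_1\ge1$, this gives $x_2>0$ and $x_2-1<x_1<3x_2+1$. Moreover, $x_2(t')-x_2(t'')<4\pi$. Otherwise $x_2$ would take the value $3\pi/2+2\pi j$ and later $\pi/2+2\pi j$, for some integer $j\ge1$. Between those times $q(x_2)$ would grow by $4\pi j>2$, and $x_1$ would have to increase. Hence
\[
x_1(t')<3\big(x_1(t'')+1+4\pi\big)+1\le45\,x_1(t'').
\]
As $\ln45<4$, summing over the intervals proves \eqref{eq:lower}.
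\end{example}

\section{Conclusions and discussion}\label{sec:con}

For systems with matched uncertainties and a full-rank input matrix, a control Lyapunov-barrier function with relative degree one at the origin is enough for safe sliding mode control. It yields a fixed piecewise smooth manifold and a memoryless controller that compensates the uncertainties exactly, except during finitely many intervals of arbitrarily small total length. Given a local function of this kind, every initial condition that can be steered safely to the origin in open loop is covered by some such design.

The results have several limitations. The construction relies on compactness constants and may produce many faces. The gain is locally bounded, but it may grow without bound near $\partial\Omega$ or at infinity, so input constraints are not covered. Some faces may be repelling. The faces visited and the switching times may therefore depend on the uncertainties, although the motion on each face does not. Outside the setting of Corollary~\ref{cor:single}, $T$ bounds the total reaching time and not the time at which the last phase ends. Finally, the set $\Omega$ in Theorem~\ref{th:iff} depends on $x_0$; for bounded obstacles, topological obstructions prevent one energy function from covering all safe states \cite{braun}. Computing manifolds with few faces, and treating bounded inputs, are natural next steps.

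\end{document}
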